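\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\title{A Short Proof of the Monotonicity Thresholds for NLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nash Learning from Human Feedback (NLHF) turns pairwise comparisons and a reference distribution into a lottery, so it can be tested against the axioms of probabilistic voting theory. Holliday, Lesnikowski, and Maura-Rivero proved that it is monotone exactly when its KL regularization parameter is at least $3/8$, or at least $1/8$ if voters submit weak or linear orders. In this paper, we give a short, self-contained proof of their theorem. First, we obtain monotonicity at and above the thresholds by splitting the symmetrized KL divergence between the old and new lotteries over two sets of candidates and applying the Cauchy--Schwarz and AM--GM inequalities. This removes the auxiliary linear system at the center of the original proof, along with its supporting lemmas. Second, we obtain violations below both thresholds from a single limit, which reduces the matter to the fact that $(1-c/2)e^{-c/2}$ increases for $c\geq 4$.
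\end{abstract}

\section{Introduction}

When an annotator revises their feedback in favor of a response, one would like a language model trained on that feedback to produce the response at least as often as before. In social choice theory this requirement is called \textit{monotonicity}, and it is one of several voting axioms now used to evaluate post-training methods (for this program, see, e.g., \citealt{ge2024,halpern2026}). For Nash Learning from Human Feedback (NLHF) (\citealt{munos2024}), the verdict depends on regularization. Unregularized NLHF selects \textit{maximal lotteries} (\citealt{maura2025}), which are not monotone (\citealt{fishburn1984}; cf.~\citealt{kim2025}). But \citet[Theorem~3.4]{holliday2026} discovered that a KL penalty of weight $\tau$ restores monotonicity precisely when $\tau\geq 3/8$ for arbitrary preferences and precisely when $\tau\geq 1/8$ for weak or linear orders.

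Their proof, the only earlier one we know of, runs as follows. For sufficiency, they introduce a linear system whose coefficients involve logarithmic means of the old and new probabilities, prove that it is invertible, express the change in the improved candidate's probability through its solution, and estimate that solution. Signing the resulting expression takes a further variational comparison of odds, together with superadditivity and ratio monotonicity of the logarithmic mean. For necessity, they derive an exact three-candidate formula by Cramer's rule and combine it with a continuity lemma for equilibria.

Here we prove the full theorem without any of these steps. The usual way to show that a regularized equilibrium is unique or stable is to subtract the equations of two equilibria $p$ and $q$, multiply by $q-p$, and sum over all candidates (see, e.g., \citealt[Appendix~A.1]{ma2026}; \citealt[Appendix~B.3]{zhang2026}). Our observation is that if one expands about the \textit{midpoint} of the two games and sums \textit{separately} over the rivals who lost ground and those who did not, the two resulting identities already give the sharp constant. For necessity, we choose a reference distribution for which the equilibrium equations depend on the profile through just one number.

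Several ingredients are retained from \citet{holliday2026}: the passage from profiles to margins, the bounds $3$ and $1$ on sums of margins around a triangle, the idea of improving a candidate against one block of rivals at a time, and the shape of the three-candidate counterexamples. The elementary inequalities we use also appear in their argument. We assume none of their results, and Appendix~\ref{Proofs} contains complete proofs.

\section{Formal framework}\label{Formal}

We work in the setting of \citet{holliday2026}, with lighter notation. A \textit{profile} $\mathbf R$ consists of a reflexive binary relation $\mathbf R_i$ on a finite set $X$ of candidates, $|X|\geq 2$, for each member $i$ of a nonempty finite set of voters. A \textit{weak order} is a complete and transitive relation, and a \textit{linear order} is an antisymmetric weak order. Voter $i$ \textit{compares} $a$ and $b$ if $\mathbf R_i$ contains $(a,b)$ or $(b,a)$. In that case, the voter's \textit{score} $s_i(a,b)$ is $1$ if only $(a,b)$ is present, $-1$ if only $(b,a)$ is present, and $0$ if both are. The \textit{normalized margin} $\overline m_{a,b}(\mathbf R)$ is the average of $s_i(a,b)$ over the voters who compare $a$ and $b$, or $0$ if there are none. Thus, $\overline m(\mathbf R)$ is a skew-symmetric matrix with entries in $[-1,1]$.

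We treat lotteries on $X$ as vectors and write $\Delta^\circ(X)$ for the set of those with full support. For any vector $w$ and $S\subseteq X$, we abbreviate $\sum_{a\in S}w_a$ by $w_S$.

\subsection{NLHF}

Given $\tau>0$, a profile $\mathbf R$, and a \textit{reference lottery} $\rho\in\Delta^\circ(X)$, consider the symmetric constant-sum game in which playing the lottery $\mu$ against the lottery $\pi$ pays
\[\Gamma(\mu,\pi):=\tfrac12+\tfrac12\,\mu^{\top}\overline m(\mathbf R)\,\pi-\tau\,\mathrm{KL}(\mu\|\rho)+\tau\,\mathrm{KL}(\pi\|\rho),\]
where $\mathrm{KL}(\mu\|\rho)=\sum_a\mu_a\log(\mu_a/\rho_a)$. This game has exactly one Nash equilibrium (\citealt[Proposition~1]{munos2024}), which by symmetry has the form $(\pi,\pi)$.

\begin{definition}
$\mathrm{NLHF}_\tau(\mathbf R,\rho)$ is the lottery $\pi$ played in this Nash equilibrium.
\end{definition}

We will access this lottery only through its familiar logit form (cf.~\citealt{mckelvey1995}).

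\begin{definition}
Let $A$ be a real skew-symmetric matrix indexed by $X$, and let $\rho\in\Delta^\circ(X)$. A lottery $p$ is an \textit{equilibrium} of $(A,\rho)$ if $p=T(p)$, where
\begin{equation}\label{logit}
T(p)_a:=\frac{\rho_a\exp\bigl((Ap)_a\bigr)}{\sum_{b\in X}\rho_b\exp\bigl((Ap)_b\bigr)}.
\end{equation}
\end{definition}

\begin{restatable}{proposition}{LogitProp}\label{LogitProp}
Every pair $(A,\rho)$ as above has a unique equilibrium, and it has full support. If $A=\overline m(\mathbf R)/(2\tau)$, this equilibrium is $\mathrm{NLHF}_\tau(\mathbf R,\rho)$.
\end{restatable}

\section{Axiomatic analysis}

\subsection{Monotonicity}

The axiom concerns changes to a profile that can only be in one candidate's favor.

\begin{definition}
Let $\mathbf R$ and $\mathbf R^+$ have the same voters and candidates. We say that $\mathbf R^+$ \textit{improves $x$ from $\mathbf R$} if each $\mathbf R_i^+$ arises from $\mathbf R_i$ by adding zero or more pairs $(x,y)$ and deleting zero or more pairs $(y,x)$, where $y\neq x$. The rule $\mathrm{NLHF}_\tau$ satisfies \textit{probabilistic monotonicity} over a class of profiles if
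\[\mathrm{NLHF}_\tau(\mathbf R^+,\rho)_x\geq \mathrm{NLHF}_\tau(\mathbf R,\rho)_x\]
whenever $\mathbf R$ and $\mathbf R^+$ are in the class, $\mathbf R^+$ improves $x$ from $\mathbf R$, and $\rho\in\Delta^\circ(X)$.
\end{definition}

\begin{restatable}[\citealt{holliday2026}]{theorem}{MainThm}\label{MainThm}
Let $\tau>0$. Over all profiles, $\mathrm{NLHF}_\tau$ satisfies probabilistic monotonicity if and only if $\tau\geq 3/8$. Over profiles of weak orders, and likewise over profiles of linear orders, it does so if and only if $\tau\geq 1/8$.
\end{restatable}

As in the original proof, the relevant quantities are the \textit{cycle sums} of $A$ through the improved candidate $x$, which we collect in a matrix:
\[C(A)_{ab}:=A_{xa}+A_{ab}+A_{bx}.\]
This matrix is skew-symmetric, and its row and column indexed by $x$ vanish. For $A=\overline m(\mathbf R)/(2\tau)$, its entries are bounded in absolute value by $K/(2\tau)$, with $K=3$ in general and $K=1$ for weak orders. So both thresholds say that $K/(2\tau)\leq 4$. The next remark indicates how the number $4$ emerges in our argument.

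\begin{remark}
Suppose $x$ gains equally against the members of a set $B$, and let $Z$ contain the other rivals of $x$. The sets $B$ and $Z$ contribute amounts $J_B$ and $J_Z$ to the symmetrized KL divergence between the old and new lotteries. By skew-symmetry, interactions within each set cancel, leaving a single cross term $W$. If the probability of $x$ falls, we find positive numbers $u,v,D$ with
\[J_Z+uD<W=vD-J_B.\]
The inequality on the left and AM--GM give $W^2>4uDJ_Z$. The equality on the right and Cauchy--Schwarz give $W^2\leq(k^2/4)\,uDJ_Z$, where $k$ bounds the cycle sums. These are incompatible when $k\leq 4$; see Lemma~\ref{block}.
\end{remark}

Below the thresholds, it is enough for one voter to reverse one comparison. The following profiles are versions of those used by \citet{holliday2026}.

\begin{example}\label{profiles}
Let $X=\{x,y,z\}$ and $n\geq 2$. For $K=1$ and $K=3$, respectively, let
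\[
\mathbf R=\begin{array}{c|c}
\mathbf 1 & n-1\\ \hline
\boldsymbol y & x\\
\boldsymbol x & y\\
z & z
\end{array}
\qquad\mbox{ and }\qquad
\mathbf R=\begin{array}{c|c|c|c}
\mathbf 1 & n-1 & 1 & 1\\ \hline
\boldsymbol y & x & y & z\\
\boldsymbol x & y & z & x
\end{array}
\]
Each column shows a number of voters above their strict ranking. In the second profile, each voter compares only one pair of distinct candidates. Obtain $\mathbf R^+$ by having the voter in bold swap $x$ and $y$. Then $\overline m_{x,y}$ rises from $1-2/n$ to $1$, while $\overline m_{y,z}=1$ and $\overline m_{z,x}=K-2$ stay fixed. If $\tau<K/8$ and $n$ is large, the swap \textit{lowers} the probability of $x$ for a suitable reference lottery (Proposition~\ref{violation}).
\end{example}

\section{Conclusion}

We have reproved both directions of the monotonicity theorem of \citet{holliday2026}, on all three domains and including the boundary values of $\tau$, directly from the logit equation. Each direction locates the same critical value for cycle sums. Up to $4$, the interaction between two sets of rivals is too weak to take probability away from an improved candidate. Beyond $4$, three candidates suffice for this to happen.

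\appendix

\section{Appendix}

\subsection{Proofs}\label{Proofs}

\subsubsection{Proofs for NLHF}

The following argument is standard and is included for completeness.

\LogitProp*

\begin{proof}
The map $T$ is a continuous self-map of the simplex with positive coordinates, so by Brouwer's theorem it has a fixed point, necessarily of full support. If $p$ and $q$ are fixed points, then $\log(q_a/p_a)-(A(q-p))_a$ does not depend on $a$. Hence
\[\sum_{a\in X}(q_a-p_a)\log(q_a/p_a)=(q-p)^\top A(q-p)=0,\]
which forces $p=q$. Finally, if $A=\overline m(\mathbf R)/(2\tau)$, then $\Gamma(\mu,\pi)$ equals $-\tau\,\mathrm{KL}(\mu\|T(\pi))$ plus a term independent of $\mu$. So $T(\pi)$ is the only best response to $\pi$, and the NLHF lottery is a fixed point of $T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{MainThm}}

\paragraph{The right-to-left direction.}

We need one standard inequality of Pinsker type.

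\begin{fact}\label{pinsker}
For $p,q\in\Delta^\circ(X)$ and $S\subseteq X$, let $d=q-p$, $r=(p+q)/2$, and $J_S=\sum_{a\in S}d_a\log(q_a/p_a)$. Then $J_S\geq 0$ and $\bigl(\sum_{a\in S}|d_a|\bigr)^2\leq r_SJ_S$.
\end{fact}

\begin{proof}
Convexity of $1/t$ gives $|\log(q_a/p_a)|=\bigl|\int_{p_a}^{q_a}t^{-1}\,\mathrm dt\bigr|\geq |d_a|/r_a$. Thus, $J_S\geq\sum_{a\in S}d_a^2/r_a$, and Cauchy--Schwarz finishes the proof.
\end{proof}

Fix $x\in X$ and $\rho\in\Delta^\circ(X)$. To \textit{raise} an entry $A_{xa}$ by $\delta$ means to add $\delta$ to it and subtract $\delta$ from $A_{ax}$. The next lemma is the heart of the proof.

\begin{lemma}\label{block}
Let $A^+$ arise from a skew-symmetric $A$ by raising $A_{xb}$ by the same $\delta>0$ for every $b$ in a set $B\subseteq X\setminus\{x\}$. Suppose all entries of $C(A)$ and $C(A^+)$ lie in $[-4,4]$. Then the equilibria $p$ of $(A,\rho)$ and $q$ of $(A^+,\rho)$ satisfy $q_x\geq p_x$.
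\end{lemma}

\begin{proof}
Suppose instead that $\alpha:=\log(p_x/q_x)>0$. Take $d$, $r$, and $J_S$ as in Fact~\ref{pinsker}, let $Z=X\setminus(B\cup\{x\})$, and set
\[u=\alpha+\delta r_B\quad\mbox{ and }\quad v=\alpha+\delta(r_B+r_x).\]
Then $0<u<v$. Since $r_x+r_B+r_Z=1$, we have $4r_Zr_B\leq 4r_Z(1-r_Z)\leq 1$, so
\begin{equation}\label{uv}
4r_Zr_B\,v=4r_Zr_B\,\alpha+4r_Z(1-r_Z)\,\delta r_B\leq u.
\end{equation}

Let $M=(A+A^+)/2$ and $C=C(M)$, whose entries also lie in $[-4,4]$. We have
\[A^+q-Ap=Md+(A^+-A)r.\]
Because $\sum_a d_a=0$, we also have $(Md)_a-(Md)_x=(Cd)_a$. The vector $(A^+-A)r$ equals $\delta r_B$ at $x$, $-\delta r_x$ on $B$, and $0$ on $Z$. By \eqref{logit}, the vector with entries $\log(q_a/p_a)$ differs from $A^+q-Ap$ by a constant, so comparing coordinate $a$ with coordinate $x$ gives
\begin{equation}\label{difference}
\log\frac{q_a}{p_a}=\begin{cases}(Cd)_a-u&\text{if }a\in Z,\\ (Cd)_a-v&\text{if }a\in B.\end{cases}
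\end{equation}

Multiply \eqref{difference} by $d_a$, and sum once over $Z$ and once over $B$. As $C$ is skew-symmetric and its column $x$ vanishes, the results are
\[J_Z=W-u\,d_Z\quad\mbox{ and }\quad J_B=-W-v\,d_B,\quad\mbox{ where }\quad W=\sum_{a\in Z,\,b\in B}d_aC_{ab}d_b.\]
Put $D=-d_B$. Since $d_x<0$, we have $d_Z=D-d_x>D$, and therefore
\begin{equation}\label{sandwich}
J_Z+uD<W=vD-J_B.
\end{equation}
In particular, $(v-u)D>J_Z+J_B\geq 0$, so $D>0$. Then \eqref{sandwich} shows that $W>J_Z+uD>0$ and hence $J_B<vD$. Using in turn Fact~\ref{pinsker} with $|C_{ab}|\leq 4$, the bound $J_B<vD$, inequality \eqref{uv}, and AM--GM, we obtain
\[W^2\;\leq\;16\,r_Zr_B\,J_BJ_Z\;\leq\;16\,r_Zr_B\,vD\,J_Z\;\leq\;4\,uD\,J_Z\;\leq\;(J_Z+uD)^2,\]
contradicting $W>J_Z+uD>0$.
\end{proof}

Unequal gains are handled by truncating them at successive levels.

\begin{proposition}\label{general}
Lemma~\ref{block} remains true if $A^+$ arises from $A$ by raising each $A_{xa}$, $a\neq x$, by its own amount $g_a\geq 0$.
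\end{proposition}

\begin{proof}
Set $g_x=0$. For $t\geq 0$, let $A^t$ arise from $A$ by raising each $A_{xa}$ by $\min(t,g_a)$. Since $\min(t,g_a)-\min(t,g_b)$ lies between $0$ and $g_a-g_b$, the entry $C(A^t)_{ab}$ lies between $C(A)_{ab}$ and $C(A^+)_{ab}$, hence in $[-4,4]$. If $0=t_0<\dots<t_\ell$ are the distinct values of $g$, then each step of $A=A^{t_0},\dots,A^{t_\ell}=A^+$ is covered by Lemma~\ref{block}, with $B=\{a\mid g_a\geq t_j\}$ and $\delta=t_j-t_{j-1}$.
\end{proof}

To apply this to profiles, we reprove two observations of \citet{holliday2026}.

\begin{lemma}\label{margins}\mbox{}
\begin{enumerate}
\item If $\mathbf R^+$ improves $x$ from $\mathbf R$, then $\overline m_{x,a}(\mathbf R^+)\geq\overline m_{x,a}(\mathbf R)$ for all $a$, and the margins not involving $x$ agree.
\item The entries of $C(\overline m(\mathbf R))$ lie in $[-3,3]$ for any profile, and in $[-1,1]$ for a profile of weak orders.
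\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, consider the list of scores whose average is $\overline m_{x,a}$. Adding $(x,a)$ to a voter's relation turns a $-1$ into $0$ or inserts a $1$. Deleting $(a,x)$ turns a $0$ into $1$ or removes a $-1$. None of these operations lowers the average, including when the list is empty before or after, and none affects another pair of candidates.

For part 2, the first bound is immediate. In a weak order, if $s_i(x,a)$, $s_i(a,b)$, and $s_i(b,x)$ are all nonnegative or all nonpositive, transitivity makes them all $0$. Otherwise they include both $1$ and $-1$. Either way their sum lies in $[-1,1]$. Every voter compares every pair, so $C(\overline m(\mathbf R))_{ab}$ is the average of these sums.
\end{proof}

\paragraph{The left-to-right direction.}

Like \citet{holliday2026}, we look near the lottery that divides its mass equally between $x$ and $z$.

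\begin{proposition}\label{violation}
Let $K\in\{1,3\}$ and $0<\tau<K/8$. Choose $n\geq 2$ with $K-2/n\geq 8\tau$, and take $\mathbf R$ and $\mathbf R^+$ from Example~\ref{profiles}. Then $\mathrm{NLHF}_\tau(\mathbf R^+,\rho)_x<\mathrm{NLHF}_\tau(\mathbf R,\rho)_x$ for some $\rho\in\Delta^\circ(X)$.
\end{proposition}

\begin{proof}
For either profile, let $A=\overline m/(2\tau)$ and $c=A_{xy}+A_{yz}+A_{zx}$. Passing from $\mathbf R$ to $\mathbf R^+$ increases $c$ from $(K-2/n)/(2\tau)\geq 4$ to $K/(2\tau)$. For $\varepsilon>0$, let
\[(\rho_x,\rho_y,\rho_z)\;\propto\;\bigl(1,\;\varepsilon e^{-A_{yz}-A_{zx}},\;e^{-A_{zx}}\bigr).\]
This does not involve $A_{xy}$, so it is the same lottery for both profiles. For any lottery $p$, we have $(Ap)_y-(Ap)_x=cp_z-A_{xy}$ and $(Ap)_z-(Ap)_x=A_{zx}-cp_y$. By \eqref{logit}, the equilibrium $p$ of $(A,\rho)$ therefore satisfies
\[\frac{p_y}{p_x}=\varepsilon e^{-c(1-p_z)}\quad\mbox{ and }\quad\frac{p_z}{p_x}=e^{-cp_y}.\]
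Let $\varepsilon\to0$. The first equation gives $p_y\leq\varepsilon$, so the second gives $p_x,p_z\to\frac12$, and then the first gives $p_y/\varepsilon\to\frac12e^{-c/2}$. Since $1/p_x=1+p_y/p_x+p_z/p_x$, it follows that
\[\frac1\varepsilon\Bigl(\frac1{p_x}-2\Bigr)=e^{-c(1-p_z)}+\frac{e^{-cp_y}-1}{\varepsilon}\;\longrightarrow\;h(c):=\Bigl(1-\frac c2\Bigr)e^{-c/2}.\]
As $h'(c)=\frac14(c-4)e^{-c/2}$, the function $h$ is strictly increasing on $[4,\infty)$. Thus, for all small enough $\varepsilon$, the value of $1/p_x$ is strictly larger for $\mathbf R^+$ than for $\mathbf R$. By Proposition~\ref{LogitProp}, this is the claim.
\end{proof}

It remains to put the pieces together.

\MainThm*

\begin{proof}
Let $K=3$ for the class of all profiles, and let $K=1$ for weak or linear orders. Suppose $\tau\geq K/8$ and $\mathbf R^+$ improves $x$ from $\mathbf R$, with both profiles in the class. By Lemma~\ref{margins}, $A^+=\overline m(\mathbf R^+)/(2\tau)$ arises from $A=\overline m(\mathbf R)/(2\tau)$ by raising entries in row $x$, and the cycle sums of both matrices have absolute value at most $K/(2\tau)\leq 4$. Propositions~\ref{LogitProp} and~\ref{general} show that the probability of $x$ does not decrease, whatever the reference lottery. If $\tau<K/8$, then Proposition~\ref{violation} supplies a violation within the class, since the profiles for $K=1$ consist of linear orders.
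\end{proof}

\end{document}
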